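# Exact Finite-Hop Tracking Near Generic Trajectories Under Localizable Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonlinear network can remove a tracking error exactly while the state and input of each subsystem depend only on errors a bounded number of hops away. Yang, Welde, and Matni obtained such locality for flat pure-feedback subsystems with strongly lower-triangular coupling. We show that, for small errors around generic reference trajectories, neither flatness nor triangularity is needed. For real-analytic networks with bounded degree and subsystem dimension, exact finite-hop tracking in this regime is equivalent to a finite rank test on each neighborhood. The resulting radius is independent of the network size. If the graph has subexponential growth and every subsystem is actuated, then *every* analytic coupling between neighbors passes the test after almost any polynomial perturbation, of a suitable fixed degree, of the individual subsystems. The proof tolerates exponential growth below an explicit rate, which is optimal when it is an integer. We verify the test for a chain that has no finite-hop flat output, and for planar quadrotors with nearest-neighbor downwash. We do not bound the admissible error size uniformly in the network size.

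## 1 Introduction

In a large network, an error at one subsystem should be corrected by its neighbors without disturbing anyone else. Dynamic coupling works against this, because each subsystem that helps with the correction perturbs the next one. Yang, Welde, and Matni [1] used differential flatness to stop this spread. For pure-feedback subsystems of relative degree $r$ with strongly lower-triangular coupling, their flatness diffeomorphism reaches only $r$ hops. For their wider lower-triangular class it may reach the whole network, and they leave other couplings open.

We determine which analytic networks allow small errors around generic references to be confined and removed exactly. The answer is a rank condition on the variational system, which we call *localizability*. We then show that it holds for generic actuated subsystems on graphs of subexponential growth, whatever the coupling. The reason is a comparison of volume with boundary. A large neighborhood has inputs in proportion to its volume, while leaving the exterior undisturbed imposes constraints only along its boundary.

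### 1.1 Related Work

**Flatness of Networks.** Flatness [2] is not a generic property [3, 4], so flatness-based designs need structure. The closest work is [1]. Zelazo and Faulwasser [5] study flatness of consensus networks with one input, and Sendiña-Nadal et al. [6] apply node-wise and pairwise flat controllers to oscillator networks. Our networks need not be flat.

**Localized Control.** System level synthesis [7] imposes locality on the state and input responses of a linear network and checks feasibility for a given plant. We borrow its term localizability and its notion of locality. Ho [8] extends the system level parametrization to nonlinear discrete-time systems. Spatial decay gives approximate locality for broad classes of linear networks [9, 10]. We are not aware of an earlier characterization of exact locality for nonlinear networks, or of a proof that it is generic with a radius independent of the network size.

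**Underdetermined Differential Equations.** Gromov [11, §2.3.8] showed by counting jets that generic underdetermined linear operators have differential right inverses. Our count is in that spirit, but it perturbs only the individual subsystems and must control the spatial support of the inverse. Correcting a cut-off solution with a right inverse is the fictitious control method [12]. We also use the regularity of generic trajectories [13], constrained dynamics [14], and the controllability tests of [15, 16].

### 1.2 Contributions

All results concern analytic networks with bounded degree and subsystem dimension.

- **A Necessary and Sufficient Condition:** Small errors around generic references can be removed exactly, within boundedly many hops and in arbitrarily short time, if and only if the network is localizable (Theorems 1 and 5).
- **Arbitrary Coupling:** For actuated subsystems on graphs below a growth threshold, every coupling is localizable after almost every polynomial perturbation of the subsystems (Theorem 2). For linear networks, linear perturbations suffice (Theorem 3). The threshold is optimal when it is an integer (Proposition 4).
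- **Separation from Flatness:** A lower-triangular chain is localizable although every flat output needs a radius linear in its length (Proposition 7).

### 1.3 Notation

Superscripts index subsystems, and $x^{(l)}$ is the $l$-th time derivative. For an undirected graph on $[N]=\{1,\dots,N\}$, let $\mathcal N^R(i)$ be the set of nodes within $R$ hops of $i$, and let $\gamma(R)=\max_i|\mathcal N^R(i)|$. A *unit vector at $i$* is a coordinate vector of the joint state that belongs to subsystem $i$. Partial Jacobians are written $D_xf$.

## 2 Problem Formulation

Subsystem $i$ has state $x^i\in\mathbb R^{n_i}$ and input $u^i\in\mathbb R^{m_i}$. We write $w^i=(x^i,u^i)$. The joint dynamics $\dot x=f(x,u)$ are

$$\dot x^i=\bar f^i(x^i,u^i)+\Delta^i(x),\qquad i\in[N].\tag{1}$$

**Assumption 1 (Analytic Sparse Dynamics).** The map $f$ is real analytic on a connected open set. Each $\Delta^i$ is a function of the states in $\mathcal N^1(i)$. The graph has degree at most $d$, and $m_i\le n_i\le n$.

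This assumption holds throughout. A *trajectory* is a smooth solution of (1), and its *jet* at a given time is $(x,u,\dot u,\ddot u,\dots)$. Functions of the jet depend on finitely many entries and are differentiated in time using (1). A property holds at *generic* jets if it holds outside the zero set of a nonzero analytic function. Such a zero set is closed and has measure zero.

**Definition 1 (Exact $R$-Hop Tracking Law).** Let $\bar w$ be a reference trajectory on $[0,T]$. An exact $R$-hop tracking law is a smooth family of trajectories $w(t;a)$, defined for initial errors $a$ near $0$, such that:

1. $w(\cdot\,;0)=\bar w$;
2. $x(0;a)=\bar x(0)+a$ and $x(T;a)=\bar x(T)$;
3. $w^i(\cdot\,;a)$ depends only on the errors $a^j$ with $j\in\mathcal N^R(i)$.

The third property constrains states as well as inputs. Each input needs only $R$-hop communication, and a subsystem more than $R$ hops from every error never leaves its reference.

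**Remark 1.** The strongly lower-triangular networks of [1] have such laws, with $R=2r$, on their domain of flatness. The initial value of each flat output and of its first $r-1$ derivatives depends on states within $r-1$ hops. One steers each flat output to its reference and applies the $r$-hop flatness diffeomorphism.

We seek laws whose radius does not depend on $N$. Section 3 introduces localizability and proves that it is necessary. Section 4 proves that it is generic, and Section 5 that it is sufficient.

## 3 Localizable Coupling

Let $\mathcal K$ be the field of quotients of analytic functions of the jet. Let $\mathcal K[s]$ be the ring of differential operators, where $s=d/dt$ and $sc=cs+\dot c$. The variational equation of (1) is $M\,\delta w=0$, where

$$M=[\,sI-A,\ -B\,],\qquad A=D_xf,\quad B=D_uf.$$

For $S\subseteq[N]$, let $M_S$ consist of the columns belonging to the subsystems in $S$.

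**Definition 2 (Localizability).** The network is *$R$-localizable* if, for every node $i$ and unit vector $e$ at $i$, the equation

$$M_S\,\nu=e,\qquad S=\mathcal N^R(i),\tag{2}$$

has a solution $\nu$ with entries in $\mathcal K[s]$.

Along a trajectory on which their coefficients are defined, operators act on row vectors $\psi(t)$ from the right by $\psi\cdot c=\psi c$ and $\psi\cdot s=-\dot\psi$. Then $\psi\cdot M_S=0$ means that the *adjoint equations on $S$* hold:

$$(\dot\psi+\psi A)^j=0,\qquad(\psi B)^j=0,\qquad j\in S.\tag{3}$$

At a fixed order $L$, equation (2) is a problem in linear algebra. Write $\nu=\sum_{k\le L}s^k\nu_k$ and $M_Ss^k=\sum_ls^lM_{lk}$. With $\mathbf M=(M_{lk})$ and $\mathbf e=(e,0,\dots,0)$, a solution exists if and only if

$$\operatorname{rank}\mathbf M=\operatorname{rank}[\,\mathbf M\ \ \mathbf e\,]\tag{4}$$

over $\mathcal K$, that is, at generic jets. Moreover, $\psi\cdot(M_Ss^k)=\sum_l(-1)^l\psi^{(l)}M_{lk}$. Hence (4) holds at the initial jet of a given trajectory if and only if, along that trajectory,

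$$\psi\cdot M_S=O(t^{L+1})\quad\Longrightarrow\quad\psi(0)e=0.\tag{5}$$

These observations apply to any operator matrix with analytic coefficients.

**Lemma 1.** *Let $S=\mathcal N^R(i)$ and let $e$ be a unit vector at $i$.*

*(a) If (2) is solvable, then along every trajectory with generic initial jet, every solution of (3) has $\psi e=0$ near $t=0$.*

*(b) If (2) is not solvable, then along every trajectory with generic initial jet, some solution of (3) near $t=0$ has $\psi(0)e\ne0$.*

*(c) If (2) is solvable, it has a solution of order at most $L=L(R,d,n)$ whose coefficients depend only on the $w^j$ with $j\in\mathcal N^{R+2}(i)$ and their derivatives.*

*Proof.* Part (a) follows from $\psi e=(\psi\cdot M_S)\cdot\nu$.

For the other parts, discard the rows outside $\mathcal N^{R+1}(i)$, which are zero. The ring $\mathcal K[s]$ has division with remainder on both sides. Elementary row and column operations therefore give invertible operator matrices $U,V$ such that $UM_SV$ is diagonal [17]. Let $g_k$ be the diagonal entry in row $k$, with $g_k=0$ for a zero row. Equation (2) is solvable exactly when $(Ue)_k\in g_k\mathcal K[s]$ for all $k$.

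If this fails for some $k$, write $(Ue)_k=g_kh+\varrho$. Here $\varrho\neq0$, and either $g_k=0$ or $\varrho$ has lower order than $g_k$. At a generic jet, all coefficients are defined and the leading ones are nonzero. We can then choose a scalar function $\phi$ with $\phi\cdot g_k=0$ and $(\phi\cdot\varrho)(0)\neq0$. Applying row $k$ of $U$ to $\phi$ gives the vector $\psi$ required in (b).

In the diagonalization, each nonzero remainder lowers the order of the pivot, and each operation at most doubles the largest order. By induction on the matrix size, the orders of $U$ and $V$ are bounded in terms of $R,d,n$. So is the order of a solution $\nu$. At this order, solve the linear system behind (4) by Cramer's rule. Its entries are built from the coefficients of $M_S$ and their derivatives, which involve only $\mathcal N^{R+2}(i)$. This proves (c). ∎

Localizability is thus decided by rank tests whose size does not depend on $N$.

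**Theorem 1 (Necessity).** *Suppose that exact $R$-hop tracking laws exist, for arbitrarily short horizons, around every reference whose initial jet lies in some nonempty open set. Then the network is $R$-localizable.*

*Proof.* Otherwise, Lemma 1(b) gives a unit vector $e$ at some node $i$, one of these references, and a solution $\psi$ of (3) on a short interval $[0,T]$ with $\psi(0)e\ne0$. Let $\delta w$ be the derivative of $w(\cdot\,;\tau e)$ at $\tau=0$. It vanishes outside $S=\mathcal N^R(i)$, so

$$\frac{d}{dt}(\psi\,\delta x)=(\dot\psi+\psi A)\,\delta x+\psi B\,\delta u=0.$$

This contradicts $\delta x(0)=e$ and $\delta x(T)=0$. ∎

## 4 Genericity of Localizability

We now fix the coupling and perturb the individual subsystems. To preserve kinematic relations, we write the network as

$$(q^i)^{(r)}=F^i(x,u^i)+P^i(q^i),\qquad q^i\in\mathbb R^{p_i},\quad x^i=\big(q^i,\dots,(q^i)^{(r-1)}\big).\tag{6}$$

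Here $F^i$ contains the given subsystem dynamics and coupling, and $P^i:\mathbb R^{p_i}\to\mathbb R^{p_i}$ is the perturbation. Every network (1) has this form with $r=1$. For mechanical subsystems one can take $r=2$, so that $P^i$ is a position-dependent force. One may also regard $P^i$ as part of $\Delta^i$ and keep the isolated subsystems fixed.

**Assumption 2 (Actuation and Growth).** For each $i$, the matrix $D_{u^i}F^i$ has rank $m_i\geq1$ at some point. There are a number $\beta>1$ and an integer $R\geq1$ such that

$$\beta(p_i-m_i)\le p_i\quad\text{for all }i,\qquad n(R+1)\gamma(R)<\beta^R.\tag{7}$$

The first inequality always holds for $\beta=1+1/n$. The second then holds for some $R$ independent of $N$ whenever $\gamma$ has a fixed subexponential bound. An example is a network in Euclidean space with a minimum separation and a bounded interaction range.

**Theorem 2 (Generic Localizability).** *Under Assumptions 1 and 2, the network (6) is $(R+1)$-localizable for almost every tuple $P$ of polynomial maps of degree at most $r(2R+1)$.*

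*Proof.* Put $L=rR$. In this proof we use the variational operator of (6),

$$\widetilde M=\Big[\,s^rI-\sum_{l<r}A_ls^l,\ -B\,\Big],\qquad A_l=D_{q^{(l)}}(F+P),\quad B=D_uF.$$

*Step 1: Reduction to one point.* It suffices to solve (2) with $\widetilde M$ in place of $M$, for every $i$ and every coordinate vector $e$ of $q^i$. To see this, let $(\psi_0,\dots,\psi_{r-1})$ solve (3) on $\mathcal N^{R+1}(i)$, and put $\psi=\psi_{r-1}$. On that set,

$$\psi_{l-1}=-\dot\psi_l-\psi A_l\quad(1\le l<r),\qquad\psi\cdot\widetilde M=0.$$

As in Lemma 1(a), at generic jets $\psi$ vanishes near $t=0$ on $\mathcal N^1(i)$. All the $\psi_l^i$ then vanish, and Lemma 1(b) gives $(R+1)$-localizability.

The matrices in (4) for $\widetilde M$ are analytic in the pair consisting of $P$ and the jet. Let $\mathcal O$ be the open set of full measure on which they all have maximal rank. If the equalities (4) hold at one point of $\mathcal O$, they hold throughout $\mathcal O$, and Fubini's theorem finishes the proof. So we need only one point of $\mathcal O$ where (5) holds for all $i$ and $e$.

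*Step 2: A perturbation that preserves the trajectory to high order.* At a node with $m_j=p_j$, the input equation forces $\psi^j=O(t^{L+1})$ whenever $B^j(0)$ is invertible. Such nodes need no perturbation and will not contribute to the count.

Choose a point of $\mathcal O$, and a corresponding trajectory, where every $B^j(0)$ has full column rank and

$$[\,B^j(0)\ \ \dot q^j(0)\,]\ \text{ has full column rank whenever }m_j<p_j.\tag{8}$$

This is a generic condition. For $r\geq2$, the velocity is part of the state. For $r=1$, it can be varied through the constant term of $P^j$.

At such a node, split and translate the coordinates as $q^j=(\sigma,\xi)\in\mathbb R\times\mathbb R^{p_j-1}$, with $\sigma(0)=0$ and $\dot\sigma(0)\ne0$. Choose a polynomial $\varphi$ of degree at most $L+r$ such that $\xi(t)-\varphi(\sigma(t))=O(t^{L+r+1})$. Add to $P^j$ the polynomial

$$K^j(\sigma)\big(\xi-\varphi(\sigma)\big),$$

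where $K^j$ is a $p_j\times(p_j-1)$ polynomial matrix of degree at most $L$. The total degree is at most $r(2R+1)$.

With the same initial state and input, the trajectory changes by $O(t^{L+r+1})$. Up to errors of that order, the only change in $\widetilde M$ is that the $j$-th diagonal block of $A_0$ gains $K^j[-\varphi',\,I]$.

Let $\mathcal L\psi$ be the state part of $\psi\cdot\widetilde M$ before this change. Put $b^j=(1,\varphi'(\sigma))$, so that $b^j(0)$ is parallel to $\dot q^j(0)$. Modulo $t^{L+1}$, the adjoint equations at $j$ become

$$\psi^jB^j=0,\qquad(\mathcal L\psi)^j\,b^j=0,\qquad(\mathcal L\psi)^j_\xi=\psi^jK^j.\tag{9}$$

Since $\dot\sigma(0)\neq0$, the Taylor coefficients $K^j_0,\dots,K^j_L$ of $K^j(\sigma(t))$ are free parameters.

*Step 3: Adjoint solutions must spread exponentially.* Suppose that $\psi$ solves the adjoint equations modulo $t^{L+1}$ on $\mathcal N^R(i)$. Write $\psi^j_{[l]}$ for its Taylor coefficients. Let $o_j$ be the order of vanishing of $\psi^j$, capped at $L+1$. For $0\le k\le R$, define

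$$\Lambda_k=\{(j,l):j\in\mathcal N^k(i),\ o_j\le l\le rk\},\qquad\omega_k=\sum_{(j,l)\in\Lambda_k}(p_j-m_j).$$

We claim that, for $K$ outside a null set, every such $\psi$ satisfies

$$\omega_{k+1}\ \ge\sum_{(j,l)\in\Lambda_k}p_j\ \ge\ \beta\omega_k,\qquad0\le k<R.\tag{10}$$

Fix $i$, $k$, and the orders $o_j$. There are finitely many such choices. Take the coefficient of $t^l$ in the first equation of (9) for $(j,l)\in\Lambda_{k+1}$, and in the other two for $(j,l)\in\Lambda_k$. The only coefficients of $\psi$ that occur are those indexed by $\Lambda_{k+1}$.

The first two families do not involve $K$. Their highest-order terms are, respectively, $\psi^j_{[l]}B^j(0)$ and a nonzero multiple of $\psi^j_{[l+r]}b^j(0)$. By (8), these linear equations are independent. Their solution space has dimension $\omega_{k+1}-|\Lambda_k|$.

Fix a solution with the prescribed orders. The third equation at $(j,l)$ contains $\psi^j_{[o_j]}K^j_{l-o_j}$, and otherwise only lower coefficients of $K^j$. Since $\psi^j_{[o_j]}\neq0$, the third family imposes $\sum_{\Lambda_k}(p_j-1)$ independent affine conditions on $K$.

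The semialgebraic set of these pairs $(\psi,K)$ therefore has dimension at most

$$\dim\{K\}+\omega_{k+1}-\sum_{(j,l)\in\Lambda_k}p_j.$$

If the first inequality of (10) fails, its projection to the space of $K$ is null. Removing these finitely many projections proves that inequality. The second follows from (7).

Finally, choose $K$ outside the null set and small enough to remain in $\mathcal O$. If $\psi^i(0)\ne0$, then $\omega_0\geq1$, and so

$$\beta^R\le\omega_R\le n(R+1)\gamma(R).$$

This contradicts (7). Hence (5) holds for all $i$ and $e$. ∎

For linear networks, the perturbation can also be linear.

**Theorem 3 (Linear Networks).** *Let $f=Ax+Bu$ satisfy Assumptions 1 and 2 with $r=1$. Fix $B$ and the off-diagonal blocks of $A$. For almost every choice of the diagonal blocks, the network is $(\kappa+1)(R+1)$-localizable, where $\kappa=2n\gamma(R)$.*

*Proof.* We first prove a local Hautus condition. For almost all diagonal blocks, every node $i$, every $\lambda\in\mathbb C$, and every complex row vector $\pi$,

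$$\pi M_{\mathcal N^R(i)}(\lambda)=0\quad\Longrightarrow\quad\pi^i=0.\tag{11}$$

Let $S_k$ be the set of $j\in\mathcal N^k(i)$ with $\pi^j\neq0$, and put $\omega_k=\sum_{j\in S_k}(n_j-m_j)$. Suppose $\pi^i\neq0$, and fix $k<R$ and these sets. The pairs $(\lambda,\pi|_{S_{k+1}})$ with $\pi^jB^j=0$, taken up to scaling of $\pi$, have complex dimension $\omega_{k+1}$. Each pair imposes $\sum_{S_k}n_j$ independent affine conditions on the diagonal blocks. Outside a proper algebraic set, whose real points are null, we therefore have $\omega_{k+1}\geq\beta\omega_k$. This contradicts (7) and proves (11).

By (11) and Cramer's rule, each unit vector $e$ at a node $j$ satisfies $M_{\mathcal N^R(j)}\nu=g(s)e$ for a polynomial vector $\nu$ and a nonzero polynomial $g$ of degree at most $\kappa$.

Let $\psi$ solve (3) on $\mathcal N^{(\kappa+1)(R+1)}(i)$. Within $\kappa(R+1)$ hops of $i$, each entry of $\psi$ is annihilated by such a polynomial $g$. It is thus a combination of functions $t^le^{-\lambda t}$ with $l<\kappa$.

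Suppose that an exponent $\lambda$ occurs in $\psi^i$. Let $l_j$ be the highest power of $t$ accompanying it in $\psi^j$, with $l_j=-1$ if it is absent. If $l_j\ge0$ were maximal on $\mathcal N^{R+1}(j)$, the coefficients of $t^{l_j}e^{-\lambda t}$ would violate (11) at $j$. Starting at $i$, we can therefore raise $l_j$ repeatedly by moving at most $R+1$ hops. After $\kappa$ moves, we contradict $l_j<\kappa$. Hence $\psi^i=0$, and Lemma 1(b) gives the result. ∎

The growth condition cannot simply be removed.

**Proposition 4 (Optimality of the Threshold).** *Let $1\le m<n$, and suppose that $\beta=n/(n-m)$ is an integer. For every $h$, there is a network with $n_i=n$, $\operatorname{rank}B^i=m$, and $\gamma(R)\le3\beta^R$ for all $R$, with the following property. Whatever analytic terms $P^i(x^i)$ are added, no reference has an exact $R$-hop tracking law with $R<h$.*

*Proof.* Take the complete $\beta$-ary tree of depth $h$. Write $x^i=(\xi^i,\eta^i)\in\mathbb R^{n-m}\times\mathbb R^m$ and set $\dot\eta^i=u^i$. Split each $x^i$ into $\beta$ blocks of length $n-m$. If $j_k$ is the $k$-th child of $i$, let $\dot\xi^{j_k}$ be the $k$-th block of $x^i$. At the root, let $\dot\xi=0$.

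After adding the $P^i$, the adjoint equations for $\psi^i=(\pi^i,0)$ at an internal node read

$$(\pi^{j_1},\dots,\pi^{j_\beta})=-\dot\psi^i-\psi^iDP^i.$$

Every smooth choice of $\pi$ at the root thus extends to a solution on all internal nodes. The pairing in the proof of Theorem 1 excludes a law with $R<h$. ∎

## 5 Distributed Tracking Controller

Localizability is a first-order condition. Newton's method does not make it exact within a bounded radius, since each iteration enlarges the support. Instead, we freeze the exterior of a neighborhood and move among the exact trajectories that remain.

**Theorem 5 (Sufficiency).** *Let an analytic network satisfying Assumption 1 be $R$-localizable. There is a radius $R'$, depending only on $R,d,n$, such that every reference on an interval $[0,T]$ with generic initial jet has an exact $R'$-hop tracking law for sufficiently small errors.*

We first describe the trajectories with a frozen exterior. Fix $S\subseteq[N]$ and write $w=(w_S,z)$.

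**Lemma 2.** *There are a list $\zeta$ of entries of $w_S$, a list $v$ of entries of $\dot\zeta$, and a finite list $Z$ of entries of $z$ and its derivatives, with the following properties near each generic jet.*

*(a) For some analytic maps $g,h$, every trajectory satisfies*

$$\dot\zeta=g(\zeta,v,Z),\qquad w_S=h(\zeta,Z).\tag{12}$$

*(b) Fix the exterior $z(t)$ of such a trajectory. Every nearby smooth solution $(\zeta,v)$ of the first equation in (12) gives a trajectory $(h(\zeta,Z),z)$ with these values of $\zeta$ and $v$.*

*(c) Linearize (12) along such a trajectory on $[0,T]$, with $Z$ fixed and $v$ as the input. The dimension of the space reachable from $0$ at time $T$ is independent of the trajectory. Smooth inputs supported in $(0,T)$ reach this whole space.*

*Proof.* Let $\mathcal E$ be the $\mathcal K$-span of the differentials of $z$ and all its derivatives. Choose $\zeta$ so that $d\zeta$ is a basis of the span of $dw_S$ modulo $\mathcal E$. Choose $v$ so that $(d\zeta,dv)$ is a basis of the span of $(d\zeta,d\dot\zeta)$ modulo $\mathcal E$. The resulting linear relations involve finitely many exterior differentials. Let $dZ$ be an independent family spanning them, and put $Z^+=(z,\dot z,Z,\dot Z)$.

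Work in a jet space of sufficiently high finite order. Near a generic jet, $Z^+$ has constant rank and $(d\zeta,dv)$ is independent modulo $dZ^+$. Choose a coordinate box whose coordinates include $\zeta$, $v$, and a maximal independent sublist of $Z^+$ containing $Z$. On this box, the linear relations give (12), proving (a). The $\zeta$-entries of $h$ and the $v$-entries of $g$ are identity maps.

For (b), fix a time $t$. The box contains a jet with the prescribed values of $\zeta(t)$, $v(t)$, and $Z^+(t)$. At that jet,

$$w_S=h,\qquad\dot w_S=D_\zeta h\,g+D_Zh\,\dot Z.$$

These are also the value and derivative at $t$ of the curve $h(\zeta,Z)$. Every jet satisfies (1), so the curve $(h(\zeta,Z),z)$ satisfies (1) at time $t$.

For (c), the matrices $A_c=D_\zeta g$ and $B_c=D_vg$ have entries in $\mathcal K$, since they are coefficients in the expansion of $d\dot\zeta$. Consider the columns of $B_c$ and their iterates under $c\mapsto A_cc-\dot c$. Select from them a basis $C$ of their $\mathcal K$-span. Then

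$$B_c=CC_1,\qquad A_cC-\dot C=CC_2$$

for matrices $C_1,C_2$ over $\mathcal K$. Near a generic jet, these matrices are defined and $C$ has full column rank.

The response from $0$ is $\delta\zeta=C\eta$, where $\dot\eta=C_2\eta+C_1\delta v$ and $\eta(0)=0$. So the reachable space lies in the image of $C(T)$. Conversely, take a covector annihilating all states reached by inputs supported in $(0,T)$. It extends to a solution of $\dot\pi=-\pi A_c$ with $\pi B_c=0$. Repeated differentiation gives $\pi C=0$. The reachable space is therefore exactly the image of $C(T)$. ∎

Now let $L$ be as in Lemma 1(c), and put $\rho=R+L+2$. Collect the solutions from that lemma as the columns of a matrix $\Theta$, so that $M\Theta=I$.

Fix a reference whose initial jet is generic for $\Theta$ and for Lemma 2 applied to every set $\mathcal N^\rho(i)$. Shorten $T$ so that the reference stays in the corresponding neighborhoods. Our law will agree with the reference near the shortened terminal time, so it extends to the original horizon.

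**Lemma 3.** *Let $e$ be a unit vector at $i$. Let $w(\cdot\,;a)$ be a smooth finite-parameter family of trajectories with $w(\cdot\,;0)=\bar w$. For small $(a,\tau)$, there is a smooth family of trajectories $w(\cdot\,;a,\tau)$ such that:*

*(a) it equals $w(\cdot\,;a)$ when $\tau=0$, at nodes outside $\mathcal N^\rho(i)$, and at times near $T$;*

*(b) $x(0;a,\tau)=x(0;a)+\tau e$;*

*(c) its restriction to $\mathcal N^\rho(i)$ is determined by $\tau$ and the restriction of $w(\cdot\,;a)$ to $\mathcal N^{\rho+2}(i)$.*

*Proof.* Put $S=\mathcal N^\rho(i)$.

*Step 1: A local variation.* Along any trajectory near $\bar w$, let $\xi(t)$ be the Taylor polynomial of degree $L+1$ of the solution of $\dot\xi=A\xi$, $\xi(0)=e$. It is supported in $\mathcal N^{L+1}(i)$. Fix a cutoff $\chi$ equal to $1$ near $0$ and to $0$ near $T$, and set

$$\hat w=(\chi\xi,0),\qquad\delta w=\hat w-\Theta M\hat w.\tag{13}$$

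Then $M\delta w=0$, and $\delta w$ vanishes outside $S$ and near $T$. Since $M\hat w=O(t^{L+1})$ and $\Theta$ has order at most $L$, we have $\delta x(0)=e$. By Lemma 1(c), $\delta w$ depends only on the trajectory in $\mathcal N^{\rho+2}(i)$.

*Step 2: A finite-dimensional family.* Choose smooth inputs $b_1,\dots,b_k$, supported in $(0,T)$, whose linearized responses along $\bar w$ form a basis of the reachable space in Lemma 2(c). Let $v_a$ be the signal $v$ of $w(\cdot\,;a)$.

Let $W(a,\zeta_0,c)$ be the trajectory from Lemma 2(b) that has the exterior of $w(\cdot\,;a)$ and satisfies

$$\zeta(0)=\zeta_0,\qquad v=v_a+\sum_lc_lb_l.$$

Let $E(a,\zeta_0,c)$ be its terminal value $\zeta(T)$. For nearby parameters, $D_cE$ is injective. By Lemma 2(c), its image is the whole reachable space along $W$.

Construct (13) along $W$, and put $X(a,\zeta_0,c)=\delta\zeta(0)$. This is a smooth function. The variation $\delta w$ has zero exterior, so it solves the linearization of (12) with $Z$ fixed. Since $\delta\zeta(T)=0$, we obtain

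$$D_{\zeta_0}E\,X\in\operatorname{im}D_cE.\tag{14}$$

*Step 3: Integration.* Start from $c=0$ and the initial value of $\zeta$ along $w(\cdot\,;a)$. Solve

$$\frac{d\zeta_0}{d\tau}=X,\qquad\frac{dc}{d\tau}=-(D_cE)^+D_{\zeta_0}E\,X,\tag{15}$$

where $(D_cE)^+$ is the pseudoinverse. Define $w(\cdot\,;a,\tau)=W(a,\zeta_0(\tau),c(\tau))$.

By (14), $E$ is constant along (15). The signal $v$ is unchanged near $T$, so backward uniqueness for (12) shows that the trajectory is unchanged there. This proves (a). The derivative of $w_S(0)$ with respect to $\tau$ is $D_\zeta h\,X=\delta w_S(0)$, whose state part is $e$. This proves (b).

*Step 4: Locality.* Suppose that $w(\cdot\,;a)$ and $w(\cdot\,;a')$ agree on $\mathcal N^{\rho+2}(i)$. Replace the exterior of $W(a,\zeta_0,c)$ by that of $w(\cdot\,;a')$. The result is a trajectory, because the equations at nodes in $\mathcal N^{\rho+1}(i)$ are unaffected and the others do not involve $S$. By Lemma 2(a) and uniqueness, it equals $W(a',\zeta_0,c)$.

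Thus $E$, $X$, and the initial condition of (15) are the same for $a$ and $a'$. This proves (c). ∎

*Proof of Theorem 5.* Color the nodes so that distinct nodes of the same color are more than $2\rho+2$ hops apart. A greedy coloring uses at most $\gamma(2\rho+2)$ colors.

Start from $\bar w$ and process the colors in order. At each node $i$, apply Lemma 3 once for each unit vector at $i$, taking $\tau$ to be the corresponding entry of $a^i$. For small $a$, this gives a smooth family that starts at $\bar x(0)+a$ and equals $\bar w$ near $T$.

The corrections at $i$ read $\mathcal N^{\rho+2}(i)$ and alter only $\mathcal N^\rho(i)$. Distinct nodes of one color therefore do not interact. Each color increases the radius of dependence on $a$ by at most $2\rho+2$. The final radius is at most $(2\rho+2)\gamma(2\rho+2)$, which is bounded in terms of $R,d,n$. ∎

**Corollary 6 (Exact Tracking Under Arbitrary Coupling).** *Fix $n$ and a function $\bar\gamma$ with $\bar\gamma(R)^{1/R}\to1$. There are integers $R,R'$, depending only on $n$ and $\bar\gamma$, with the following property.*

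*Take any network (6) satisfying Assumption 1, with $\gamma\le\bar\gamma$ and with each $D_{u^i}F^i$ of rank $m_i\ge1$ somewhere. For almost every $P$ of degree at most $r(2R+1)$, every reference with generic initial jet has an exact $R'$-hop tracking law for small errors.*

*For linear networks with $r=1$, almost every choice of the diagonal blocks of $A$ gives such a law for all references and all errors.*

*Proof.* Choose $R$ satisfying (7) for $\bar\gamma$ and $\beta=1+1/n$. Apply Theorems 2, 3, and 5, using $d\le\bar\gamma(1)$. In the linear case, the derivative of a law at $a=0$ is itself a law, valid for all errors. It can be added to any reference. ∎

Algorithm 1 summarizes the online computation. The law is designed offline from the model and the reference. It can be reapplied as sampled feedback whenever the reference jet is generic and the error is small enough.

> **Algorithm 1: Controller for Subsystem $i$**
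>
> 1. Measure $a^i=x^i(0)-\bar x^i(0)$.
> 2. Gather $a^j$ for $j\in\mathcal N^{R'}(i)$, and set all other errors to zero.
> 3. Starting from $\bar w$, compute the corrections (15), one color at a time.
> 4. Apply the resulting input $u^i$ on $[0,T]$.

## 6 Examples

Both examples have identical subsystems and need no perturbation.

### 6.1 A Chain Without Finite-Hop Flat Outputs

Consider the coupled double integrators

$$\dot\xi^i=\eta^i+(\eta^{i-1})^2,\qquad\dot\eta^i=u^i,\qquad\eta^0=0.\tag{16}$$

The coupling is lower-triangular, so $\xi$ is a flat output by [1].

**Proposition 7.** *The chain (16) has the following properties.*

*(a) It is $1$-localizable.*

*(b) For every smooth flat output $y$, on any open set, some component of $y$ enters the expressions for both $x^1$ and $x^N$. Every flatness diffeomorphism thus has radius at least $(N-1)/2$, however the components of $y$ are assigned to nodes.*

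*(c) The zero reference has no exact $R$-hop tracking law with $R<N-1$.*

*Proof.* (a) Let $\pi^j$ be the adjoint variable of $\xi^j$, with $\pi^{N+1}=0$. On $\mathcal N^1(i)$, the adjoint variables of $\eta$ vanish, and

$$\dot\pi^i=\dot\pi^{i+1}=0,\qquad\pi^i+2\eta^i\pi^{i+1}=0.$$

Differentiation gives $u^i\pi^{i+1}=0$. Hence $\pi^i=0$ wherever $u^i\neq0$, and Lemma 1(b) applies.

(b) We use the highest-derivative argument of [3, 4]. Choose a component $y_c$ on which $\xi^1$ depends. Let $y_c^{(k)}$ be its highest derivative occurring in any $\xi^j$. Choose a point where some $\partial\xi^j/\partial y_c^{(k)}$ is nonzero, and take the least such $j$ at that point.

Vary only $\sigma=y_c^{(k+1)}$. Each $\dot\xi^l$ is affine in $\sigma$, with zero slope for $l<j$ and nonzero slope for $l=j$. The recursion $\eta^l=\dot\xi^l-(\eta^{l-1})^2$ shows that $\eta^l$ has degree $2^{l-j}$ in $\sigma$ for $l\geq j$. So $\eta^N$ depends on $y_c$.

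(c) Displace only $\xi^1$. Removing this error requires $\eta^1\not\equiv0$. Let $k$ be the last index with $\eta^k\not\equiv0$. If $k<N$, then $\xi^{k+1}(T)=\int_0^T(\eta^k)^2\,dt>0$, which violates exact tracking. Hence node $N$ must move. ∎

By (a) and Theorem 5, this chain has exact tracking laws of bounded radius around generic references. By (b), no flat output has a diffeomorphism of bounded radius. Part (c) shows that Theorem 5 cannot be extended to all references.

### 6.2 Planar Quadrotors with Downwash

Take the quadrotors of [1], with unit mass and a fixed altitude ordering. Keep only the downwash from the vehicle directly above:

$$\ddot p^i=F^i\mathbf n(\theta^i)-\big(g+F^{i-1}c(p^{i-1}-p^i)\big)\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathbf n(\theta)=\begin{bmatrix}-\sin\theta\\\cos\theta\end{bmatrix}.$$

Here $F^i$ is the thrust, the top vehicle has no downwash term, and the inputs are $\ddot F^i$ and $\ddot\theta^i$. The profile $c$ is any positive analytic function, such as the one in [1]. Because the coupling involves thrust, the flatness diffeomorphism of [1] uses all higher vehicles. That paper obtains a local approximation by replacing thrust with weight.

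We show that the thrust-dependent model is $0$-localizable. Let $\mu^j$ be the adjoint variable of $\dot p^j$, and put $c_j=c(p^{j-1}-p^j)$. Consider (3) at node $i$ alone. The adjoint variables of thrust, attitude, and their rates vanish. When $F^i\ne0$, the attitude and thrust equations give

$$\mu^i=\lambda\mathbf n(\theta^i),\qquad\lambda=c_{i+1}\mu_2^{i+1},$$

with $\lambda=0$ for the lowest vehicle. For the other vehicles, the position and velocity equations give

$$\ddot\mu^i=\lambda\mathbf b,\qquad\mathbf b=F^{i-1}\cos\theta^i\,\nabla c_i-F^i\,\frac{\nabla c_{i+1}}{c_{i+1}},$$

where the first term is absent for $i=1$. Writing $\theta=\theta^i$ and resolving along $\mathbf n'$ and $\mathbf n$, we obtain

$$\dot\lambda=\alpha\lambda,\qquad\alpha=\frac{\mathbf b\cdot\mathbf n'-\ddot\theta}{2\dot\theta},\qquad\big(\dot\alpha+\alpha^2-\dot\theta^2-\mathbf b\cdot\mathbf n\big)\lambda=0.$$

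The last bracket contains $\theta^{(3)}$ only through the term $-\theta^{(3)}/(2\dot\theta)$, so it is nonzero at generic jets. Thus $\lambda=0$, and all adjoint variables at $i$ vanish.

By Lemma 1(b) and Theorem 5, small errors around generic references can be removed exactly with a radius independent of the number of vehicles.

## 7 Conclusion

For analytic networks of bounded degree and subsystem dimension, a local rank test decides whether small errors around generic references can be confined and removed exactly in arbitrarily short time. On graphs of subexponential growth, generic actuated subsystems pass this test under any coupling between neighbors. Neither a triangular structure nor a flat output is required.

The radii we obtain are not optimized. For nonlinear networks, the admissible error size depends on the network, the reference, and the horizon, and we do not bound it uniformly in $N$. Such bounds remain open, as do the treatment of disturbances between sampling times and a description of the equilibria at which exact localization persists.
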